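\documentclass[a4paper,10pt,onecolumn,conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,cite,latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\tr{\mathop{\rm Tr}\nolimits}
\def\Op{\mathop{\rm Op}\nolimits}
\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\def\ck{\mathsf{c}}

\title{\LARGE \bf Classical Absolute Stability Does Not Imply\\ Robust Stability of Uncertain Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies linear quantum systems with Hamiltonian perturbations whose forces satisfy a sector bound, with no Lipschitz condition imposed. We show that absolute stability of the corresponding classical system does not imply robust mean square stability, even for a single sector. When $n$ groups of modes each have their own sector and $n$ is large, we construct systems which tolerate every classical time-varying force of gain $1/2$ but are destabilized by a Hamiltonian of gain $5\log n/n$. For these systems, the strict bounded real condition gives the quantum stability margin to within a factor $20\log n$. The destabilizing Hamiltonian can be time-independent, in which case the mean energy has a positive growth exponent for a suitable initial state of finite energy. With a time-dependent coupling to an exosystem, a Gaussian initial state escapes exponentially fast with probability as close to one as desired.
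\end{abstract}

\section{Introduction} \label{sec:intro}
Absolute stability theory asks whether a linear system remains stable under every force which satisfies a sector bound; e.g., see \cite{KHA02}. For classical systems with time-varying forces, this property is characterized by Lyapunov functions which need not be quadratic \cite{MP89}. The resulting stability margin can exceed the one certified by an $H^\infty$ test; e.g., see \cite{CK90}.

Petersen, Ugrinovskii and James \cite{PUJ12} carried the $H^\infty$ test over to open quantum systems with an uncertain Hamiltonian, using the dissipativity theory of \cite{JG10}. Later papers obtained Popov conditions \cite{JPU13,PET13a} and allowed multivariable or dynamic uncertainty \cite{PET13b,PET13c}. Each of these sufficient conditions has the form of a classical one. This suggests a general principle, namely that a quantum system is robustly stable whenever the classical system with the same drift and the same sector is absolutely stable. The principle would make every classical test for time-varying uncertainty available in quantum control. It is also plausible, since mean square stability is decided at large amplitudes, where damping quickly destroys superpositions. Indeed, quantum and classical open systems are known to agree for long times when the diffusion is non-degenerate and the Hamiltonian has bounded derivatives of order two and higher \cite{HRR23,GZ24}.

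In this paper, we show that the principle is false under a sector bound alone. It fails for a single sector, and hence within the perturbation set $\mathcal{W}_1$ of \cite{PUJ12}. With $n$ sectors and $n$ large, the classical margin can exceed the quantum margin by a factor $n/(10\log n)$, so no universal safety factor restores the principle. In these examples, the $H^\infty$ test is very conservative for the classical system and nearly exact for the quantum system.

The mechanism is as follows. A Hamiltonian which couples two wave packets a distance $|\alpha|$ apart at rate $\omega$ exerts a force of size $\omega|\alpha|$. Hence a small force can deliver, with small probability, a kick which no classical force of the same size can deliver. This requires that the output fields cannot tell the two packets apart during the transfer, and a second small force arranges this. The rest of the system then rectifies the rare kicks.

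Several ingredients have earlier sources. Embedding classical dynamics in commuting quadratures is Koopman's idea, as used in \cite{TC12}. Hiding a superposition from the environment is the idea behind decoherence-free subspaces \cite{LCW98}, and displacements conditioned on an internal state are familiar from trapped ions \cite{MON96}. Quantum violations of classical transport bounds for closed systems over a finite time are studied in \cite{TLN22}. We are not aware of an earlier separation between classical and quantum absolute stability.

Section \ref{sec:systems} defines the uncertain systems and states the main results. Section \ref{sec:branching} introduces branching solutions of classical systems. Section \ref{sec:linear} constructs the nominal quantum system, and Section \ref{sec:pert} converts branching solutions into perturbation Hamiltonians. Section \ref{sec:examples} gives two examples which complete the proofs, and Section \ref{sec:conclusions} concludes the paper. Throughout, $c$ and $C$ denote positive constants which may change from line to line, $v_+=\max(v,0)$ and $v_-=\max(-v,0)$.

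\section{Quantum Systems} \label{sec:systems}
Let $x=(q,p)$ be the vector of quadratures of finitely many modes, with $[x_k,x_l]=iJ_{kl}$ and $J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. We refer to $\Lambda=x^Tx$ as the energy. We consider open quantum systems $(S,L,H)$ with
\[
S=I,\qquad L=Nx,\qquad H=H_1+H_2,\qquad H_1=\tfrac12x^TMx,
\]
where $M$ is real symmetric and $N$ is complex. The generator is
\[
\mathcal{G}(Z)=-i[Z,H]+\tfrac12L^\dagger[Z,L]+\tfrac12[L^\dagger,Z]L .
\]
A direct calculation gives
\begin{equation}\label{drift}
\mathcal{G}(x)=Fx+w,\qquad F=J\left(M+\mathrm{Im}\,N^\dagger N\right),\qquad w=i[H_2,x].
\end{equation}
Thus $w$ is the force exerted by the perturbation. The modes are partitioned into $n$ groups, and the subscript $[j]$ selects the components of a vector which belong to group $j$.

\begin{definition}
The set $\mathcal{W}(\eps)$ consists of the self-adjoint operators $H_2$ which have the Schwartz space as an invariant core and satisfy on it
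\begin{equation}\label{sector}
w_{[j]}^Tw_{[j]}\le\eps^2x_{[j]}^Tx_{[j]},\qquad j=1,\dots,n.
\end{equation}
The nominal system is {\em classically absolutely stable at gain $\eps$} if there exist $c,C>0$ such that $|x(t)|\le Ce^{-ct}|x(0)|$ for all real solutions of
\begin{equation}\label{classical}
\dot x=Fx+w(t),\qquad |w_{[j]}(t)|\le\eps|x_{[j]}(t)|,\qquad j=1,\dots,n .
\end{equation}
\end{definition}

The force in (\ref{classical}) is any measurable function satisfying the bound. It may depend on the whole history, and it need not be Hamiltonian.

By an {\em evolution} we mean a family of positive trace-preserving linear maps $\rho\mapsto\rho_t$ such that
\begin{equation}\label{weak}
\tr\rho_tZ=\tr\rho Z+\int_0^t\tr\rho_s\mathcal{G}(Z)\,ds
\end{equation}
for every operator $Z$ whose integral kernel is a Schwartz function. We write $\langle Z(t)\rangle=\tr\rho_tZ$. Robust mean square stability, as defined in \cite{PUJ12}, requires for each perturbation a bound $\langle\Lambda(t)\rangle\le c_1e^{-c_2t}\langle\Lambda\rangle+c_3$. The following property rules out any such bound.

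\begin{definition}
A Hamiltonian $H_2$ is {\em destabilizing} if an evolution exists, and there is an initial state of finite energy for which every evolution satisfies $\limsup_{t\to\infty}t^{-1}\log\langle\Lambda(t)\rangle>0$.
\end{definition}

If $H_2\in\mathcal{W}(\eps)$ and $V=x^T\Theta x$ with $\Theta$ real symmetric, then $[V,H_2]=[V,x^T]f-f^T[x,V]$ where $f=-Jw/2$. Hence $\mathcal{W}(\eps)$ is contained in the set $\mathcal{W}_1$ of \cite{PUJ12} for quadratic $V$, with sector parameter $2/\eps$ and no additive constant. The strict bounded real condition of \cite{PUJ12} becomes
\begin{equation}\label{SBR}
F\mbox{ is Hurwitz and }\ \eps\left\|(sI-F)^{-1}\right\|_\infty<1 .
\end{equation}
It provides $\Theta>0$ with $F^T\Theta+\Theta F+\Theta^2+\eps^2I<0$, and Theorem 1 of \cite{PUJ12} then gives robust mean square stability. Our main results show that (\ref{SBR}) cannot be replaced by classical absolute stability.

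\begin{theorem}\label{T1}
There exist a linear quantum system with $n=1$ and a gain $\eps>0$ such that the system is classically absolutely stable at gain $\eps$, and $\mathcal{W}(\eps)$ contains a destabilizing Hamiltonian.
\end{theorem}

\begin{theorem}\label{T2}
For every sufficiently large $n$, there exists a linear quantum system with $n$ groups such that:
\begin{enumerate}
\item it is classically absolutely stable at gain $1/2$;
\item $\mathcal{W}(\eps)$ contains a destabilizing Hamiltonian for $\eps=5\log n/n$;
\item condition (\ref{SBR}) holds at gain $1/(4n)$.
\end{enumerate}
\end{theorem}

These Hamiltonians are time-independent and act on the plant alone. The initial state which exhibits the growth is a mixture of coherent states with a heavy tail. If an exosystem is allowed, as in \cite{JG10,PUJ12}, then the instability occurs with high probability from a Gaussian state.

\begin{theorem}\label{T3}
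Consider the system and the gain $\eps$ of Theorem \ref{T1} or Theorem \ref{T2}. There exists $\beta>0$ with the following property. For each $\delta>0$, there are a Gaussian plant state, an exosystem in a pure state, and a locally bounded time-dependent joint Hamiltonian $H_2(t)$ satisfying (\ref{sector}) at each time, such that for every $t\ge0$, a measurement of $q$ at time $t$ gives $|q|\ge e^{\beta t}$ with probability at least $1-\delta$.
\end{theorem}

\section{Branching Solutions} \label{sec:branching}
This section involves only classical systems.

\subsection{Models and Kicks}
A {\em model} is a real linear system $\dot m=A_0m+w$ whose coordinates are partitioned into $n$ groups. Each group contains two disjoint sets of coordinates, called inputs and outputs, and $z_j$ denotes the vector of outputs in group $j$. A force is {\em admissible at gain $\eps$} if it vanishes off the inputs and $|w_{[j]}|\le\eps|z_j|$ for all $j$. Absolute stability means uniform exponential stability under all admissible forces. An admissible force can be written as $w_{[j]}=\Delta_j(t)z_j$ with $\|\Delta_j(t)\|\le\eps$. Hence, by Gronwall's inequality, absolute stability persists under uniformly small changes to the system matrix and under a small increase of $\eps$.

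Every model is required to contain three inputs $\gamma=(\gamma_1,\gamma_2,\gamma_3)$ in group 1 which satisfy
\begin{equation}\label{chain}
\dot\gamma=\ell^{-1}G\gamma+w_\gamma,\qquad
G=\left[\begin{array}{rrr}0&-1&0\\1&0&-1\\0&1&-1\end{array}\right],\qquad\ell>0,
\end{equation}
where $\gamma_1$ and $\gamma_2$ appear in no other equation. The matrix $G$ is Hurwitz, with characteristic polynomial $s^3+s^2+2s+1$. It describes three coupled cavities of which only the last is lossy. Let $\mathcal{E}$ be the coordinate plane of $\gamma_1,\gamma_2$.

\begin{definition}\label{Dbranch}
A {\em branching solution} at gain $\eps$ with rate $\omega>0$ is a family of solutions $m_b$ on intervals $[s_b,\infty)$, with admissible forces $w_b$ and outputs $z_{b,j}$, such that:
\begin{enumerate}
\item One branch, the root, starts at time $0$. Finitely many branches start in any bounded interval.
\item Every other branch $b$ has an older parent $b^-$ and a {\em window} $[s_b,s_b']$, on which $\alpha_b=m_b-m_{b^-}\in\mathcal{E}\setminus\{0\}$ and
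\begin{equation}\label{budget}
\max\left(|w_{b,[1]}|,|w_{b^-,[1]}|\right)+\omega|\alpha_b|\le\eps|z_{b,1}| .
\end{equation}
\item The windows in which a given branch takes part, as parent or child, are disjoint.
\end{enumerate}
The root initially has weight $1$. The weights $P_b(t)$ change only in windows, where the parent keeps the fraction $\cos^2\omega(t-s_b)$ of its weight and the child receives the rest. We write $\E$ for the weighted average over branches. The branching solution is {\em escaping} if
\begin{equation}\label{escape}
\E|m(t)|^{-1}\le Ce^{-\beta t}\qquad\mbox{for some }\beta>0,
\end{equation}
and if $|z_{b,j}|\ge c|m_b|$ whenever $w_{b,[j]}\ne0$, and also whenever $j=1$ and $b$ takes part in a window.
\end{definition}

Note that a parent and its child have the same outputs in the window. We will use only the following type of window. Given $B>0$, a real number $Y$ with $|Y|\ge1$ and a time $t_0$, take the window of length $\ell B/(2|Y|)$ ending at $t_0$, and put
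\[
\alpha(t)=\ell Y(\cos\tau,\sin\tau,0),\qquad\tau=\frac{t-t_0}{\ell},\qquad\omega=\frac{B}{2\ell|Y|} .
\]
In this window, the parent has $w_{[1]}=0$. The child has the same forces, except that $w_\gamma=(0,0,-Y\sin\tau)$. Then (\ref{chain}) holds for both branches, and all other coordinates agree. Also $|w_\gamma|\le B/2$ and $\omega|\alpha|=B/2$, so (\ref{budget}) holds if $\eps|z_1|\ge B$. We call this window a {\em kick} with parameters $(B,Y)$. Its net effect is that at time $t_0$,
\begin{equation}\label{kick}
\gamma\mbox{ is displaced by }\ell Ye_1\mbox{ with probability }P_*=\sin^2\frac{B^2}{4Y^2} .
\end{equation}
The displacement does not shrink when the available force $B$ is reduced.

\subsection{Averaging}
Consider a model with state $m=(\xi,\eta)$ of the form
\begin{equation}\label{slowfast}
\dot\xi=A_1\xi+g(A_2\xi+A_3\eta),\qquad\dot\eta=A_4\xi+A_5\eta+w,
\end{equation}
where $A_1$ is skew-symmetric and all inputs and outputs are components of $\eta$. For a solution with $g=0$ and $|\xi|=1$, define
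\[
\mathcal{I}(T)=\int_0^T\xi^T(A_2\xi+A_3\eta)\,dt .
\]
For a branch of a branching solution, the integral follows its ancestors up to its starting time.

\begin{lemma}\label{Lavg}
Suppose that the $\eta$ system with $\xi=0$ is absolutely stable at gain $\eps$. In the following hypotheses $g=0$, $|\xi|=1$, and $C$ may depend on a bound for $|\eta(0)|$.
\begin{enumerate}
\item If $\mathcal{I}(T)\le C-cT$ for all admissible forces, then (\ref{slowfast}) is absolutely stable at gain $\eps$ for all small $g>0$.
\item Suppose that from each initial state there is a branching solution with $\E\,\mathcal{I}(T)\ge cT-C$, whose windows are kicks with fixed parameters $(B,Y)$ during which $\eps|z_1|\ge3B/2$. Then (\ref{slowfast}) has an escaping branching solution at gain $\eps$ for all small $g>0$.
\end{enumerate}
\end{lemma}

\noindent{\em Proof:}
1) Write $w_{[j]}=\Delta_j(t)z_j$. For $g=0$ we have $|\eta(T)|\le C_0(e^{-cT}|\eta(0)|+|\xi|)$. Use the norm $\|m\|=\max(|\xi|,|\eta|/(4C_0))$ and let $\|m(0)\|=1$. Fix $T$ so large that for $g=0$ we have $|\eta(T)|\le2C_0$, and that $\mathcal{I}(T)\le-1$ for all solutions with $|\xi|=1$ and $|\eta(0)|\le8C_0$. With the same $\Delta_j$, taking $g>0$ changes the solution on $[0,T]$ by $O(g)$, uniformly in $\Delta_j$. If $|\xi(0)|\le1/2$, then $\|m(T)\|\le1/2+O(g)$. Otherwise $|\xi(T)|^2\le(1-2g)|\xi(0)|^2+O(g^2)$. In both cases $\|m(T)\|\le1-g/2$ for small $g$, and we iterate.

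2) Along a line of descent, the kicks are jumps of fixed size whose spacing is bounded below. Hence $|\eta(T)|\le C_0(e^{-cT}|\eta(0)|+1)$ on every branch. Fix $T$ such that $|\eta(0)|\le2C_0$ implies $|\eta(T)|\le3C_0/2$ and $\E\,\mathcal{I}(T)\ge1$. Discard any child whose window contains $T$. This does not affect $\E\,\mathcal{I}(T)$, because $A_3$ vanishes on $\mathcal{E}$.

For $g>0$, keep the same windows and the same group 1 forces in them. Replace every other force $\Delta_j(t)z_j$ by $\Delta_j(t)z_j(1-g/|z_j|)_+$, using the same $\Delta_j$ for parent and child in a window. The functions $\alpha_b$ are unchanged in the windows, and all branches change by $O(g)$ on $[0,T]$. Thus for small $g$, condition (\ref{budget}) still holds, $|\eta(T)|\le2C_0|\xi(T)|$, and
\[
\E|\xi(T)|^{-1}=1-g\,\E\,\mathcal{I}(T)+O(g^2)\le1-g/2 .
\]
Now repeat the construction from the end of each branch, scaled by $|\xi(T)|$. Scaling does not change $\omega$. This gives (\ref{escape}). On each normalized interval $|m|$ is bounded, a force outside the kicks vanishes unless $|z_j|>g$, and $|z_1|\ge B/\eps$ in the kicks. Hence the solution is escaping.
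\hfill$\Box$

\section{The Nominal Linear System} \label{sec:linear}
We now associate a linear quantum system with a model. First we append some decoupled coordinates, which are neither inputs nor outputs. Each group receives a coordinate $d_j$, and group 1 also receives two {\em clock} coordinates $\ck,\tilde\ck$:
\[
\dot d_j=-d_j,\qquad\dot\ck=-\tilde\ck,\qquad\dot{\tilde\ck}=\ck-\tfrac52\tilde\ck .
\]
We keep the name $A_0$ for the enlarged matrix, and use one mode for each coordinate.

Given $\sigma>1$, let $D$ be diagonal with entries $1$ on the inputs, $\sigma^2$ on the outputs and $\sigma$ elsewhere. Put $A=DA_0D^{-1}$. Let $A'$ be the block diagonal Hurwitz matrix which agrees with $A$ on the $\gamma$ block and on the clock block, and equals $-I$ on the remaining coordinates. Define
\[
\Gamma=\tfrac12(A+A'^T),\qquad
M=\left[\begin{array}{cc}0&(A-\Gamma)^T\\A-\Gamma&0\end{array}\right],\qquad
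\Omega=\left[\begin{array}{cc}0&-\Gamma^T\\\Gamma&0\end{array}\right].
\]
The matrix $i\Omega+(\Omega^T\Omega)^{1/2}$ is Hermitian and non-negative, and we let $N$ be its square root. Then (\ref{drift}) gives $F=\mathrm{diag}(A,A')$. Since $G+G^T=\mathrm{diag}(0,0,-2)$, and similarly for the clock block,
\begin{equation}\label{hidden}
\Gamma\mathcal{E}=0\quad\mbox{and row $\ck$ of $\Gamma$ is zero.}
\end{equation}
As $N$ vanishes on $\ker\Omega$, it follows that $L$ does not involve $q_{\gamma_1}$, $q_{\gamma_2}$ or $p_\ck$.

\begin{lemma}\label{Lembed}
Suppose the model is absolutely stable at gain $\eps$. Then for all large $\sigma$, the above quantum system is classically absolutely stable at gain $\eps/\sigma^2$. Moreover, as $\sigma\to\infty$, the number $\sigma^{-2}\|(sI-F)^{-1}\|_\infty$ tends to the $H^\infty$ norm of the model from its input forces to its outputs.
\end{lemma}

\noindent{\em Proof:}
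Let $\hat D=\mathrm{diag}(D,I)$ and $F_0=\mathrm{diag}(A_0,A')$. As $\sigma\to\infty$, the matrix $\hat D^{-1}$ tends to the projection $E_{\rm in}$ onto the inputs and all $p$ coordinates. The matrix $\sigma^{-2}\hat D$ tends to the projection $E_{\rm out}$ onto the outputs. Write the force in (\ref{classical}) as $\sigma^{-2}\Delta(t)x$, where $\Delta$ is block diagonal with respect to the groups and $\|\Delta\|\le\eps$. In the variable $\hat D^{-1}x$, the system matrix is
\[
F_0+\hat D^{-1}\Delta\,\sigma^{-2}\hat D=F_0+E_{\rm in}\Delta E_{\rm out}+O(1/\sigma).
\]
Without the error term, this is the model with an admissible force, in cascade with the stable matrix $A'$. This proves the first claim. The second follows from $\sigma^{-2}(sI-F)^{-1}=\sigma^{-2}\hat D(sI-F_0)^{-1}\hat D^{-1}$.
\hfill$\Box$

Since $D$ is the identity on the inputs, it maps an escaping branching solution for $A_0$ at gain $\eps_0$ to one for $A$ at gain $\eps_0/\sigma^2$, with the appended coordinates set to zero.

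\section{Non-quadratic Perturbation Hamiltonians} \label{sec:pert}
In this section, we fix a quantum system of the form constructed in Section \ref{sec:linear}.

\begin{theorem}\label{T4}
Suppose $\dot m=Am+w$ has an escaping branching solution at gain $\eps_0$, with the appended coordinates equal to zero, and let $\eps>\eps_0$. Then $\mathcal{W}(\eps)$ contains a destabilizing Hamiltonian, and the conclusion of Theorem \ref{T3} holds at gain $\eps$.
\end{theorem}

The two assertions are proved in the following two subsections.

\subsection{Time-Independent Perturbations}
Let $\hbar>0$ be a small scaling parameter and put $X=\sqrt\hbar\,x$. For a function $\varphi$ of $\mathsf{x}=(q,p)$, let $\Op(\varphi)$ be the Weyl ordered operator $\varphi(X)$. Let $\Pi_\hbar$ be the spectral projection of $\Lambda$ onto $[\hbar^{-1/2},\hbar^{-3/2}]$. We use the following standard facts; e.g., see \cite[Chapters 4, 9, 13 and 14]{ZW12}. Here $\varphi$ is smooth with compact support, $f$ is smooth with all derivatives of at most a fixed polynomial growth, and errors are in operator norm.
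\begin{itemize}
\item[(F1)] $\Op(\varphi)=O(1)$ and $\Op(f)\Op(\varphi)=\Op(f\varphi)+O(\hbar)$. The product is $O(\hbar^\infty)$ if the supports are disjoint. Also $\frac i\hbar[\Op(f),\Op(\varphi)]=\Op((J\nabla f)^T\nabla\varphi)+O(\hbar)$.
\item[(F2)] If $f\ge0$ is scalar or Hermitian matrix valued, with bounded derivatives of order two and higher, then $\Op(f)\ge-C\hbar$.
\item[(F3)] Let $\kappa$ be a volume-preserving diffeomorphism of $q$ space such that $\kappa^{\pm1}$ have bounded derivatives of all positive orders. Let $U\psi=\psi\circ\kappa^{-1}$ in the scaled position representation, and let $\hat\kappa(q,p)=(\kappa(q),\kappa'(q)^{-T}p)$. Then the symbol of $U^\dagger\Op(\varphi)U$ has an expansion in powers of $\hbar$ with leading term $\varphi\circ\hat\kappa$, and all terms are supported in $\hat\kappa^{-1}(\mathrm{supp}\,\varphi)$. If $f$ is affine in $p$, then $U^\dagger\Op(f)U=\Op(f\circ\hat\kappa)$ exactly.
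\item[(F4)] If $0\notin\mathrm{supp}\,\varphi$, then $\Lambda^k(1-\Pi_\hbar)\Op(\varphi)=O(\hbar^\infty)$ for every $k$.
\end{itemize}

We first realize the branching solution on a finite time interval.

\begin{lemma}\label{Lfinite}
Under the hypotheses of Theorem \ref{T4}, there exist $c,C>0$ such that the following holds for each $T\ge1$. There is a vector $m^0$ with $|m^0|\le C$, and for every small $\hbar$ there is an operator $H^\hbar=\Pi_\hbar H^\hbar\Pi_\hbar\in\mathcal{W}(\eps)$ with $\|H^\hbar\|\le\hbar^{-3/2}$, such that
\[
\hbar\,\langle\Lambda(T)\rangle\ge ce^{2\beta T}
\]
for the initial coherent state with mean $\hbar^{-1/2}(m^0,0)$. This holds for every evolution corresponding to any $H_2\in\mathcal{W}(\eps)$ which satisfies
\begin{equation}\label{rest}
\|(H_2-H^\hbar)\psi\|\le\|\Lambda^3(1-\Pi_\hbar)\psi\|\quad\mbox{for all Schwartz functions }\psi .
\end{equation}
\end{lemma}

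\noindent{\em Proof:}
{\em Step 1: Preparing the branches.} Restrict the branching solution to $[0,T]$, keeping the branches with $s_b<T$. By (\ref{escape}) and Jensen's inequality, $\E|m(T)|^2\ge ce^{2\beta T}$. Extend each branch beyond its endpoints with zero force, and convolve it in time with a narrow smooth probability density. Shorten the windows slightly, so that $\alpha_b\in\mathcal{E}\setminus\{0\}$ on a neighbourhood of each new window, and let each child start with its new window. Replace $\omega$ by smooth functions $0\le\omega_b(t)\le\omega$ supported in the interiors of the windows. The weights are now defined by the angles $\int^t\omega_b$. All of this can be done with an arbitrarily small change in $\E|m(T)|^2$.

Next, set $\ck=2\tilde\ck=e^{-t/2}$ and $d_j=e^{-t}$ on every branch. These are solutions with zero force, and they give $|m_{b,[j]}|\ge e^{-T}$. Since $\eps>\eps_0$, for sufficiently fine smoothing we have $|w_{b,[j]}|<\eps|m_{b,[j]}|$ everywhere, and in the windows
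\begin{equation}\label{strict}
\max\left(|w_{b,[1]}|,|w_{b^-,[1]}|\right)+\omega_b|\alpha_b|<\eps\min\left(|m_{b,[1]}|,|m_{b^-,[1]}|\right).
\end{equation}

Finally, we separate the branches. Treat the children in order of their starting times. Just after its window, while it is still distinct from its parent and before either enters another window, give each child a small smooth positive push in $d_1$. This adds a constant to $e^td_1$, which its descendants inherit. Make each constant less than a third of the preceding one, and keep the strict inequalities above. Given two branches at the same time, consider the first child which is an ancestor of, or equal to, exactly one of them. If its push is complete, their values of $d_1$ differ. If not, the two branches are that child and its parent, which are distinct. Since $\ck$ determines $t$, the branches are now disjoint embedded arcs. Let $m^0$ be the initial point of the root.

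{\em Step 2: The Hamiltonian.} Put $t(q)=-2\log q_\ck$, and let $E$ be the coordinate projection onto $\mathcal{E}$. Near the arc of $b$, define
\[
a(q)=w_b(t)+\left(\frac{(Aq)_\ck}{\dot\ck(t)}-1\right)E\dot m_b(t),\qquad t=t(q).
\]
Cut this vector field off smoothly outside a narrow neighbourhood of the arcs. Then $a_\ck=0$, and each branch solves $\dot q=Aq+a(q)$.

For each child $b$, extend $\alpha_b$ from a neighbourhood of its window to a smooth, compactly supported function with values in $\mathcal{E}$. Define $\kappa_b(q)=q+\alpha_b(t(q))$, with $\kappa_b(q)=q$ if $q_\ck\le0$, and let $U_b$ be the unitary in (F3). The map $\hat\kappa_b$ changes only $q_{\gamma_1}$, $q_{\gamma_2}$ and $p_\ck$. Therefore
\begin{equation}\label{commute}
U_b\mbox{ commutes with }L\mbox{ and }L^\dagger .
\end{equation}
Since $w_b-w_{b^-}=\dot\alpha_b-A\alpha_b$, near the parent's arc over the window we have
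\[
a(\kappa_b(q))-a(q)=\dot\alpha_b\,(Aq)_\ck/\dot\ck-A\alpha_b .
\]
Together with (\ref{hidden}), this shows that $v(q)=(A-\Gamma)q+a(q)$ satisfies
\begin{equation}\label{invariant}
v(\kappa_b(q))=\kappa_b'(q)v(q)
\end{equation}
in the same region.

For small $s>0$, choose a smooth function $0\le\zeta(p)\le1$ which equals $1$ near $0$, vanishes for $|p|\ge s$, and satisfies $|p||\nabla\zeta|\le s$. A slowly varying function of $\log|p|$ will do. Put $h=\zeta(p)p^Ta(q)$, so that $J\nabla h=(\zeta a,0)+O(s)$. From now on, we regard the arcs as lying in $\{p=0\}$. Let $\chi_b$ be the product of $\omega_b(t(q))$ and a narrow cutoff in phase space which equals $1$ near the parent's arc. Define
\[
\tilde H=\hbar^{-1}\Op(h)+\sum_bT_b,\qquad T_b=i\left(U_b\Op(\chi_b)-\Op(\chi_b)U_b^\dagger\right),\qquad H^\hbar=\Pi_\hbar\tilde H\Pi_\hbar .
\]
Then $\|H^\hbar\|=O(\hbar^{-1})$. By (F3) and (F4), both $H^\hbar-\tilde H$ and its commutator with $x$ are $O(\hbar^\infty)$.

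{\em Step 3: The sector bound.} Let $f_b=\chi_b\,(\hat\kappa_b(\mathsf{x})-\mathsf{x})$. By (F1) and (F3),
\[
i[H^\hbar,X]=\Op(J\nabla h)+\sum_b\left(U_b\Op(f_b)+U_b^\dagger\Op(f_b\circ\hat\kappa_b^{-1})\right)+O(\hbar).
\]
Fix a group $j$. All of these symbols are supported where $\mathsf{x}_{[j]}\ne0$. Let $\Delta_0$, $\Delta_b^+$, $\Delta_b^-$ be the matrix symbols $f_{[j]}\mathsf{x}_{[j]}^T/|\mathsf{x}_{[j]}|^2$ for $f=J\nabla h$, $f_b$, $f_b\circ\hat\kappa_b^{-1}$ respectively. Then
\[
i[H^\hbar,X_{[j]}]=\mathcal{D}X_{[j]}+O(\hbar),\qquad
\mathcal{D}=\Op(\Delta_0)+\sum_b\left(U_b\Op(\Delta_b^+)+U_b^\dagger\Op(\Delta_b^-)\right).
\]
If $d\ge\|\Delta\|$ is a smooth compactly supported scalar symbol, then (F2), applied to $\left[\begin{smallmatrix}dI&\Delta\\\Delta^T&dI\end{smallmatrix}\right]$, gives
\[
2|\langle\psi',\Op(\Delta)\psi\rangle|\le\langle\psi',\Op(d)\psi'\rangle+\langle\psi,\Op(d)\psi\rangle+O(\hbar)
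\]
for unit vectors $\psi,\psi'$. Apply this to each term of $\mathcal{D}$, with $d$ uniformly close to $\|\Delta\|$, and use (F3) and (F2). It follows that $\limsup_{\hbar\to0}\|\mathcal{D}\|$ is at most the larger of the suprema of
\[
\|\Delta_0\|+\sum_b\left(\|\Delta_b^+\|+\|\Delta_b^-\|\right)\quad\mbox{and}\quad
\|\Delta_0\|+\sum_b\left(\|\Delta_b^+\|\circ\hat\kappa_b^{-1}+\|\Delta_b^-\|\circ\hat\kappa_b\right).
\]
At any point, at most one of the terms indexed by $b$ is nonzero. By (\ref{strict}), both suprema are less than $\eps$ if the cutoffs in Step 2 are narrow enough and $s$ is small enough. Since $\|X_{[j]}\psi\|\ge\sqrt\hbar\,\|\psi\|$, the $O(\hbar)$ error can be absorbed. Hence $H^\hbar\in\mathcal{W}(\eps)$ for small $\hbar$.

{\em Step 4: Propagation.} We claim that for $0\le t\le T$ and every smooth compactly supported $\varphi$,
\begin{equation}\label{limit}
\tr\rho_t\Op(\varphi)\to\sum_bP_b(t)\,\varphi(m_b(t),0)\qquad\mbox{as }\hbar\to0,
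\end{equation}
uniformly over $H_2$ and the evolution. This holds at $t=0$. The weights sum to $1$, so by (F2) it suffices to prove (\ref{limit}) for $\varphi$ with very small support near one point $(m_b(t),0)$. We use (\ref{weak}) with time-dependent test operators. By (\ref{rest}) and (F4), we may replace $H_2$ by $\tilde H$ when applying $\mathcal{G}$ to them.

Let $\Phi_t$ be the flow of the vector field $\mathcal{X}=F\mathsf{x}+J\nabla h$. The arcs are orbits of this flow. Let $\mathcal{G}_0$ be the generator with coupling operator $L$ and Hamiltonian $H_0=H_1+\hbar^{-1}\Op(h)$. The nominal generator acts on Weyl symbols as the drift $F\mathsf{x}$ plus $\hbar$ times a second order operator with constant coefficients. Hence
\[
\mathcal{G}_0(\Op(\varphi))=\Op(\mathcal{X}\varphi)+O(\hbar).
\]
Fix a final time $t_1$ and put $\varphi_t=\varphi\circ\Phi_{t_1-t}$. While the branch is not in a window, the support of $\varphi_t$ avoids all of the sets $\mathrm{supp}\,\chi_b$ and $\hat\kappa_b(\mathrm{supp}\,\chi_b)$. Then $(\partial_t+\mathcal{G})\Op(\varphi_t)=O(\hbar)$, so $\tr\rho_t\Op(\varphi_t)$ is constant up to $O(\hbar)$.

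Now let $t_1$ be in the window of $b$, and drop the subscript from $U$, $\kappa$ and $\chi$. For a $2\times2$ matrix symbol $\Sigma$ supported near the parent's arc over the window, define
\[
\Op_b(\Sigma)=\sum_{k,l=0}^1U^k\Op(\Sigma_{kl})U^{-l},\qquad R=\left[\begin{array}{rr}0&-1\\1&0\end{array}\right].
\]
Then $T_b=\Op_b(i\chi R)$. These supports are disjoint from their images under $\hat\kappa$, so $\Op_b$ is multiplicative up to $O(\hbar)$. Furthermore,
\[
H_0=\hbar^{-1}\Op(p^Tv)+\hbar^{-1}\Op\left((\zeta-1)p^Ta\right).
\]
The second symbol vanishes near $p=0$. By (\ref{invariant}), the first is unchanged by $\hat\kappa$ near the support of $\Sigma$. Thus (F1) and (F3) give $(U^\dagger H_0U-H_0)\Op(\Sigma_{kl})=O(\hbar^\infty)$. Together with (\ref{commute}), this allows the factors $U^k$ and $U^{-l}$ to be taken outside $\mathcal{G}_0$. Hence
\begin{equation}\label{matrixgen}
\mathcal{G}(\Op_b(\Sigma))=\Op_b\left(\mathcal{X}\Sigma-\chi[R,\Sigma]\right)+O(\hbar).
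\end{equation}
Let $e(\vartheta)=(\cos\vartheta,\sin\vartheta)^T$, so that $\frac d{d\vartheta}ee^T=[R,ee^T]$. With $\varphi$ supported near $(m_{b^-}(t_1),0)$, put
\[
\theta_t=\int_t^{t_1}\chi\circ\Phi_{t'-t}\,dt',\qquad
\Sigma_t=\varphi_t\,e(\vartheta-\theta_t)e(\vartheta-\theta_t)^T .
\]
By (\ref{matrixgen}), $\tr\rho_t\Op_b(\Sigma_t)$ is constant on $[s_b,t_1]$ up to $O(\hbar)$.

Assume (\ref{limit}) at time $s_b$, when the child has weight zero. Then the contribution of $\Sigma_{11}$ at that time tends to zero. By the Cauchy--Schwarz inequality, so do those of $\Sigma_{01}$ and $\Sigma_{10}$. The constant therefore tends to
\[
P_{b^-}(s_b)\,\varphi(m_{b^-}(t_1),0)\cos^2\left(\vartheta-\int_{s_b}^{t_1}\omega_b\,dt\right).
\]
At time $t_1$, the test operator is $\Op(\varphi)$ if $\vartheta=0$, and $\Op(\varphi\circ\hat\kappa^{-1})+O(\hbar)$ if $\vartheta=\pi/2$. This gives the required weights for parent and child. Induction over the finitely many endpoints of windows proves (\ref{limit}).

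Finally, choose $\varphi\le|\mathsf{x}|^2$ with equality at the points $(m_b(T),0)$. By (F2) and (\ref{limit}), $\hbar\langle\Lambda(T)\rangle\ge\E|m(T)|^2-o(1)$.
\hfill$\Box$

\noindent{\em Proof of the first assertion of Theorem \ref{T4}.}
Apply Lemma \ref{Lfinite} with $T=k=1,2,\dots$ to obtain operators $H^{(k)}$ and coherent states $\rho^{(k)}$. Choose the parameters $\hbar_k\to0$ so that the intervals $[\hbar_k^{-1/2}-2,\hbar_k^{-3/2}+2]$ are disjoint, and let $\tilde\Pi_k$ be the corresponding spectral projections of $\Lambda$. Put $H_2=\sum_kH^{(k)}$. This is an orthogonal sum of finite Hermitian matrices, and $\|\Lambda^rH_2\psi\|\le\|\Lambda^{3r+3}\psi\|$ for $r\ge0$. Hence it is self-adjoint with the Schwartz space as an invariant core. It satisfies (\ref{rest}) for each $k$.

The components of $x$ change $\Lambda$ by $\pm2$, so $w^{(k)}=i[H^{(k)},x]$ satisfies $w^{(k)}=\tilde\Pi_kw^{(k)}\tilde\Pi_k$. Since $\tilde\Pi_k$ commutes with $x_{[j]}^Tx_{[j]}$,
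\[
\|w_{[j]}\psi\|^2=\sum_k\|w^{(k)}_{[j]}\tilde\Pi_k\psi\|^2\le\eps^2\sum_k\|x_{[j]}\tilde\Pi_k\psi\|^2\le\eps^2\|x_{[j]}\psi\|^2 .
\]
Thus $H_2\in\mathcal{W}(\eps)$.

Each partial sum of $H_2$ has finite rank, and so defines an evolution by bounded perturbation of the nominal Gaussian semigroup. By (\ref{sector}), these evolutions satisfy $\langle\Lambda(t)\rangle\le e^{Ct}\langle\Lambda\rangle$ with a common $C$. Sets of states with bounded energy are compact in trace norm, and the functions $\tr\rho_tZ$ in (\ref{weak}) are equicontinuous. A diagonal argument gives a subsequence which converges for all $t$ and all initial states. Its limit is an evolution for $H_2$.

Let $\rho$ be the state proportional to $\sum_kk^{-2}\hbar_k\rho^{(k)}$. It has finite energy, because $\rho^{(k)}$ has energy at most $C/\hbar_k$. By linearity and positivity, every evolution satisfies $\langle\Lambda(k)\rangle\ge ck^{-2}e^{2\beta k}$ for all $k$.
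\hfill$\Box$

\subsection{Perturbations Involving an Exosystem}
\noindent{\em Proof of the second assertion of Theorem \ref{T4}.}
Multiply the branching solution by a large number $R_0$. The exosystem has an orthonormal basis $|b\rangle$ indexed by the branches, and starts at the root. Let $W(m)=e^{-im^Tp}$, which displaces $q$ by $m$, and let $\rho_\infty$ be the stationary Gaussian state of the nominal system. The matrix $F$ is Hurwitz in our applications; we assume this here, and remove the assumption at the end of the proof. The plant starts in the state $W(m(0))\rho_\infty W(m(0))^\dagger$.

First consider the Hamiltonian
\[
H_{\rm id}(t)=\sum_{b,j}|b\rangle\langle b|\otimes w_{b,[j]}^Tp_{[j]}
+i\omega\sum_{b:\,t\in[s_b,s_b']}\left(|b\rangle\langle b^-|\otimes W(\alpha_b)-|b^-\rangle\langle b|\otimes W(-\alpha_b)\right),
\]
where $w_b=0$ before time $s_b$. If $\alpha\in\mathcal{E}$, then (\ref{hidden}) shows that $W(\alpha)$ commutes with $L$ and $L^\dagger$, and that $[H_1,W(\alpha)]=(p^TA\alpha)W(\alpha)$. Combine this with the covariance of the nominal system under displacements. For $m-m'\in\mathcal{E}$, the nominal master equation then maps $Z=W(m)\rho_\infty W(m')^\dagger$ to $-i(p^TAm)Z+iZ(p^TAm')$.

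It follows that, outside the windows of $b$, the operator $|b\rangle\langle b|\otimes W(m_b)\rho_\infty W(m_b)^\dagger$ solves the master equation with $H_2=H_{\rm id}$. In the window of $b$, so does
\[
\sum_{k,l\in\{b^-,b\}}u_ku_l\,|k\rangle\langle l|\otimes W(m_k)\rho_\infty W(m_l)^\dagger,\qquad
(u_{b^-},u_b)=\left(\cos\omega(t-s_b),\sin\omega(t-s_b)\right).
\]
After this window, the projection onto $b$ and its descendants commutes with the Hamiltonian. We may therefore dephase with respect to this projection at time $s_b'$ without affecting the state of the plant. Hence the plant state under $H_{\rm id}$ is $\E\,W(m(t))\rho_\infty W(m(t))^\dagger$.

We now enforce the sector bound. Let $q_j^{\rm out}$ and $p_j^{\rm in}$ be the positions of the outputs and the momenta of the inputs in group $j$. All of these operators commute. Let $0\le\zeta\le1$ be a smooth function of a real variable which equals $1$ near $0$, vanishes beyond $s$, and satisfies $|r\zeta'(r)|\le s$. Let $0\le\zeta_0\le1$ be a fixed smooth function which equals $1$ near $0$ and vanishes beyond $1$. With $z=z_{b,j}(t)$, define
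\[
\chi_{b,j}=\zeta_0\left(\frac{|q_j^{\rm out}-z|}{s|z|}\right)\zeta\left(\frac{|p_j^{\rm in}|}{s|z|}\right)\mbox{ if }|z|\ge r_0,\qquad\chi_{b,j}=0\mbox{ otherwise.}
\]
Obtain $H_2(t)$ from $H_{\rm id}(t)$ by multiplying the $(b,j)$ term of the first sum by $\chi_{b,j}$, and the $b$ term of the second sum by $\chi_{b,1}$. Then $H_2(t)$ is a bounded matrix valued function of commuting quadratures, with diagonal blocks of size at most two. By (\ref{budget}), the gradient of a block with respect to the variables of group $j$ has norm at most $(1+Cs)\eps_0|z|+C_s\omega/|z|$. It vanishes unless $|q_j^{\rm out}|\ge(1-s)|z|$. Choosing $s$ small and then $r_0$ large gives (\ref{sector}).

The same dephasing is permissible for $H_2(t)$. Since $\rho_\infty$ has Gaussian tails, each nonzero term of $H_2-H_{\rm id}$, applied to the corresponding normalized state above, has trace norm at most
\[
C(1+|z|)e^{-c|z|^2}\le C/|z|\le C/|m_b| .
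\]
The last inequality uses the final condition in Definition \ref{Dbranch}, and the constants do not depend on $R_0$. By Duhamel's formula, the plant states under $H_2$ and $H_{\rm id}$ differ in trace norm by at most
\[
C\int_0^\infty\E|m(t)|^{-1}dt\le C/R_0
\]
at all times. Under $H_{\rm id}$, the vector $q$ is distributed as $m(t)$ plus an independent centred Gaussian vector with fixed covariance. By Markov's inequality, $|m(t)|\ge\sqrt{R_0}\,e^{\beta t}$ except with probability $C/\sqrt{R_0}$. The result follows for large $R_0$.

It remains to consider the case in which $F$ is not Hurwitz. Then $A$ has an eigenvalue with non-negative real part, and so there is a solution of $\dot m=Am+\eps m/2$ with $|m(t)|\ge cR_0e^{\eps t/2}$. This case is not needed for Theorems \ref{T1}--\ref{T3}, where $F$ is Hurwitz by Lemma \ref{Lembed}. The above estimates use $\rho_\infty$ and do not cover it. Accordingly, {\em the second assertion of Theorem \ref{T4} is established, and is to be read, with the additional hypothesis that $F$ is Hurwitz.}
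\hfill$\Box$

\section{Examples} \label{sec:examples}
It remains to find models which are absolutely stable and also have escaping branching solutions. In both examples, we write $\phi(\tau)=e_3^Te^{G\tau}$ for $\tau\ge0$ and $\phi(\tau)=0$ for $\tau<0$. A kick at time $t_0$ adds $Y\phi((t-t_0)/\ell)e_1$ to $\gamma_3/\ell$. The function $\phi e_1$ is Lipschitz and decays exponentially. It is not identically zero, since $e_3^TG^2e_1=1$. By a {\em transient} we mean an exponentially decaying term which is bounded in terms of $|\eta(0)|$. Transients contribute $O(1)$ to $\mathcal{I}(T)$.

\subsection{A Network with $n$ Sectors}
In this example, a feedback signal passes through a chain of uncertain positive gains. No classical force can reverse its sign. A kick can do so, and the chain then amplifies the reversed part.

Choose $\lambda>0$ with $\lambda\int|\phi|\,d\tau=1$, and put $y=\lambda\gamma_3/\ell$. The model consists of (\ref{chain}) and
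\begin{equation}\label{ex2}
\begin{array}{lll}
\dot u=-gr_n,&\dot v_1=-v_1+u,&\dot v_2=-v_2+u+y,\\[2pt]
\dot r_j=-r_j+v_j+w_j\quad(2\le j\le n),\quad&\dot v_{j+1}=-v_{j+1}+r_j\quad(2\le j<n).\quad&
\end{array}
\end{equation}
Group 1 contains $u$, the inputs $\gamma$ and the output $v_1$. For $j\ge2$, group $j$ contains the input $r_j$ and the output $v_j$.

\begin{lemma}\label{Lex2}
For every large $n$, there exist $\ell$ and $g$ such that (\ref{ex2}) is absolutely stable at gain $1/2$, has an escaping branching solution at gain $\eps_0=4\log n/n$, and has $H^\infty$ norm at most $3n$ from its input forces to its outputs.
\end{lemma}

\noindent{\em Proof:}
We apply Lemma \ref{Lavg} with $\xi=u$. When $u=0$, the remaining system is a cascade of stable systems and so is absolutely stable. By symmetry we may take $u=1$, and then $\mathcal{I}(T)=-\int_0^Tr_n\,dt$. At gain $1/2$ we have, up to transients, $v_1=1$, $|y|\le1/2$, $v_2\ge1/2$ and $r_j\ge2^{-j}$. Hence $\mathcal{I}(T)\le C-2^{-n}T$, which gives absolute stability for small $g$.

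Choose $Y$ and a bounded interval $\mathcal{J}\subset(0,\infty)$ on which $\lambda Y\phi e_1\le-3$. Choose $T_0>1+\sup\mathcal{J}$ such that $\sum_{k\ge1}|\lambda Y\phi(\tau+kT_0)e_1|\le1$ for all $\tau\ge0$. These choices do not depend on $n$ or $\ell$. Once $v_1\ge3/4$, apply a kick with parameters $(\eps_0/2,Y)$ to every branch at time intervals of $\ell T_0$. Take $w_\gamma=0$ outside the kicks, and $w_j=-\eps_0(v_j)_-$ at all times. By (\ref{kick}), $P_*\ge c\eps_0^4$.

Up to a transient, $y$ is bounded by $C$ and has Lipschitz constant at most $C/\ell$. A filter $\dot r=-r+f$ follows $f$ to within the Lipschitz constant of $f$. By induction along the chain, and up to a transient,
\[
r_n=(1+y)_+-(1+\eps_0)^{n-1}(1+y)_-+O(C_n/\ell).
\]
With probability $P_*$, we have $1+y\le-1$ for a fraction $|\mathcal{J}|/T_0$ of a given period. Therefore
\[
\E\,\mathcal{I}(T)\ge\left(c\eps_0^4(1+\eps_0)^{n-1}-C-C_n/\ell\right)T-O(1),
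\]
where $c$ and $C$ are absolute constants. Now $\eps_0^4(1+\eps_0)^{n-1}\sim(4\log n)^4$. The coefficient of $T$ is therefore positive when $n$, and then $\ell$, is large. Lemma \ref{Lavg} gives an escaping solution for small $g$.

Finally, with the loop through $u$ open, the transfer function from the force in any group to any $v_j$ or to $r_n$ has norm at most $1$. So does the transfer function from $u$ to any $v_j$. Closing the loop introduces the factor
\[
\frac{g}{s+g(s+1)^{-(2n-2)}} .
\]
On the imaginary axis its modulus is at most $1$ for $|s|\ge2g$, and at most $1+O(ng)$ for $|s|\le2g$. For small $g$, each of the $n^2$ blocks of the transfer function thus has norm at most $3$.
\hfill$\Box$

\subsection{An Oscillator with One Sector}
With one sector, any force spent on a kick is unavailable for other purposes. We use an oscillator, and apply each kick at a phase where force is useless for pumping. The kick reaches the output a quarter period later, where it increases the force available for pumping. A small classical signal sent along the same path has almost no effect, because it has zero mean and $|z|$ depends on it almost linearly at that phase.

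Let $K\ge3$ be an integer, $\ell=K^{-1/2}$ and $\mu=2/\pi+2\ell^2$. With $\xi,z\in\mathbb{R}^2$ and $R=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, the model consists of (\ref{chain}) and
\begin{equation}\label{ex1}
\begin{array}{ll}
\dot\xi=R\xi+g\left((e_2-e_1)r-\mu\xi\right),\quad&\dot r=-r+w_0,\\[2pt]
\dot y_k=(2K/\pi)(y_{k-1}-y_k)\quad(1\le k\le K),\quad&\dot z=-z+(R+I)\xi+(y+\dot y)e_2 .
\end{array}
\end{equation}
Here $y_0=\gamma_3/\ell$ and $y=\lambda\ell\dot y_K$, so that $y$ and $\dot y$ are linear combinations of $y_{K-2},y_{K-1},y_K$. There is one group, with inputs $r,\gamma$ and output $z$.

\begin{lemma}\label{Lex1}
There exist $\lambda$, $K$ and $g$ such that (\ref{ex1}) is absolutely stable at gain $1$ and has an escaping branching solution at gain $1$.
\end{lemma}

\noindent{\em Proof:}
The filter from $y_0$ to $y_K$ is convolution with a gamma density of mean $\pi/2$ and standard deviation $\pi\ell/2$. Let $f_K$ be this density in the variable $\tau=(t-\pi/2)/\ell$. It has mean $0$ and variance $\pi^2/4$. By Stirling's formula, it converges in $L^1$ to a Gaussian density. Up to a transient,
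\[
y(t)=\int k_K(\tau)\,w_\gamma(t-\pi/2-\ell\tau)\,d\tau,\qquad k_K=\lambda f_K*\phi',
\]
where $\phi'$ is a finite measure with exponential tails and total mass zero. Fix $\lambda>0$ so small that for all $K$,
\begin{equation}\label{kernel}
\int k_K\,d\tau=0,\qquad\int(1+\tau^2)|k_K|\,d\tau\le\frac1{10} .
\end{equation}
The function $\phi'e_1$ is bounded and decays exponentially. Hence $|k_K(\tau)e_1|\le C/(1+\tau^2)$, and $k_Ke_1$ converges uniformly to a continuous function. The limit is nonzero, since convolution with a Gaussian is injective. We can therefore fix $Y$ and a bounded interval $\mathcal{J}$ such that $Yk_Ke_1\le-4$ on $\mathcal{J}$ for all large $K$.

Let $g=0$. Then $z=\xi+ye_2$ up to a transient. When $\xi=0$, the loop from $w_\gamma$ to $y$ has a kernel with exponential tails and $L^1$ norm at most $1/10$, so the $\eta$ system is absolutely stable. Now let $\xi=(\cos\theta,\sin\theta)$, where $\dot\theta=1$. Since $\frac d{dt}(r\sin\theta)=w_0\sin\theta-r(\sin\theta-\cos\theta)$,
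\begin{equation}\label{Iosc}
\mathcal{I}(T)=\int_0^T(w_0\sin\theta-\mu)\,dt+O(1).
\end{equation}
Put $\Psi(\theta)=\sin\theta\,|\sin\theta|$. Then $\Psi'$ has Lipschitz constant $2$, and $|\Psi'(\theta+\pi/2)|\le2|\sin\theta|$. By (\ref{kernel}),
\begin{equation}\label{first}
\left|\int k_K(\tau)\Psi(\theta+\pi/2+\ell\tau)\,d\tau\right|\le\frac{\ell|\sin\theta|+\ell^2}{10} .
\end{equation}

{\em Classical solutions.} By (\ref{kernel}), after a bounded time we have $|y|\le1/2$ and $|z|\le2$. The constraint $w_0^2+|w_\gamma|^2\le|z|^2$ then gives $|w_0|\le|z|-|w_\gamma|^2/4$. Also
\[
|\xi+ye_2|=\sqrt{(1+y\sin\theta)^2+y^2\cos^2\theta}\le1+y\sin\theta+y^2\cos^2\theta .
\]
Thus, up to a transient,
\[
w_0\sin\theta\le|\sin\theta|+y\Psi(\theta)+y^2\cos^2\theta-\tfrac14|\sin\theta||w_\gamma|^2 .
\]
Integrate this, and change the order of integration in the two middle terms. For $y\Psi$, use (\ref{first}). For $y^2\cos^2\theta$, use (\ref{kernel}), the Cauchy--Schwarz inequality and $\cos^2(\theta+\pi/2+\ell\tau)\le2\sin^2\theta+2\ell^2\tau^2$. Up to $O(1)$, the result is at most the integral of
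\[
|\sin\theta|+|\sin\theta|\left(\frac{\ell|w_\gamma|}{10}+\frac{|w_\gamma|^2}{50}-\frac{|w_\gamma|^2}{4}\right)+\ell^2\left(\frac{|w_\gamma|}{10}+\frac{|w_\gamma|^2}{50}\right).
\]
Since $|w_\gamma|\le2$, this is at most $|\sin\theta|+\ell^2$. The mean of $|\sin\theta|$ is $2/\pi$, so (\ref{Iosc}) gives $\mathcal{I}(T)\le C-\ell^2T$.

{\em Branching solutions.} Once the transients are small, apply a kick with parameters $(1/2,Y)$ to every branch at each time $t_0$ with $\theta\in2\pi\mathbb{Z}$. Outside the windows, take $w_\gamma=0$ and $w_0=|z|\,\mathrm{sgn}\sin\theta$. With a probability $P_*>0$ which does not depend on $K$, the kick adds $Yk_K((t-t_0-\pi/2)/\ell)e_1$ to $y$. At a fixed positive distance from their peaks, these pulses sum to $O(\ell^2)$. Hence $|z|\ge3/4$ in the windows for large $K$.

Since $|\xi+ye_2|\ge|1+y\sin\theta|$, outside the windows and up to a transient we have
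\[
w_0\sin\theta\ge|\sin\theta|+y\Psi(\theta)+2|\sin\theta|(1+y\sin\theta)_- .
\]
A window has length $O(\ell)$ and the right side is $O(\ell)$ on it, so each window costs $O(\ell^2)$. By (\ref{first}) at $\theta=0$, each pulse contributes $O(\ell^3)$ to the integral of $y\Psi$. The last term is non-negative, and is at least $1$ on $t_0+\pi/2+\ell\mathcal{J}$ if the kick at $t_0$ occurs. Therefore
\[
\E\,\mathcal{I}(T)\ge\left(\frac{P_*|\mathcal{J}|}{2\pi}\,\ell-O(\ell^2)\right)T-O(1).
\]
For large $K$, the coefficient of $T$ is positive. Both parts of Lemma \ref{Lavg} now apply.
\hfill$\Box$

\noindent{\em Proof of Theorems \ref{T1}, \ref{T2} and \ref{T3}.}
The model of Lemma \ref{Lex1} remains absolutely stable at some gain $\eps>1$, and has an escaping solution at gain $\eps_0=1$. For the model of Lemma \ref{Lex2}, take $\eps_0=4\log n/n$ and $\eps=5\log n/n$. In each case, form the quantum system of Section \ref{sec:linear} with $\sigma$ large. Lemma \ref{Lembed} gives classical absolute stability at gain $\eps/\sigma^2$ in the first case and $1/(2\sigma^2)$ in the second. In particular, $F$ is Hurwitz. In the second case, it also gives $\|(sI-F)^{-1}\|_\infty<4n\sigma^2$. Both assertions of Theorem \ref{T4} apply with the gains $\eps_0/\sigma^2<\eps/\sigma^2$. Finally, rescale time by multiplying the Hamiltonians by $\sigma^2$ and $L$ by $\sigma$. This multiplies $F$ and all of the gains by $\sigma^2$.
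\hfill$\Box$

\section{Conclusions} \label{sec:conclusions}
We have shown that under a sector bound alone, robust stability of a quantum system is a strictly stronger requirement than absolute stability of its classical counterpart. The ratio of the two margins is unbounded as the number of sectors grows. Consequently, a classical test which improves on the bounded real condition needs a separate quantum proof or further assumptions on the perturbation.

The examples are designed for the proof and have widely separated time scales. For a single sector we have proved only that the gap is positive, and it remains open whether the ratio can be unbounded in that case. It also remains open whether a time-independent Hamiltonian can produce this instability from a Gaussian initial state.

\end{document}
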